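\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\rmax}{\rho_{\max}}

\begin{document}

\title{The Capacity Region of the Sender Frequency-Division Gaussian Relay Channel with an Unreliable Relay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

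\begin{abstract}
A Gaussian relay channel is studied in which the relay itself may be absent, without the knowledge of the source. The source reaches the relay over an orthogonal link of finite capacity, and both transmit to the destination in a common band. Each has one antenna; the destination may have any number. One message must always be decoded, and a second one whenever the relay is present. The capacity region is determined explicitly for all powers, gains and link capacities, with no degradedness assumption. It is achieved by correlated codebooks. In the regime where coherent transmission is useful but limited by the link, we find the largest rate that a capacity-achieving relay code can retain when the relay is lost. It strictly exceeds the rate retained by any such code that gives the relay separate functions of the two messages, as layered decode-and-forward does, and the difference can be arbitrarily large.
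\end{abstract}

\section{Introduction}
The capacity of the relay channel (RC) is classically known for two Gaussian models. One is the physically degraded channel of Cover and El Gamal~\cite{CEG}. The other is the sender frequency-division channel of El Gamal and Zahedi~\cite{EGZ}, where the source talks to the relay in a separate band. In both, the optimal code makes the signals of the source and the relay add coherently at the destination. Such a code relies on the relay being there.

Cooperation that cannot be relied upon was studied by Steinberg and his coauthors for broadcast channels with conferencing decoders and multiple access channels with cribbing~\cite{HS,IS}. The aim is a single code that gains from the cooperation when it occurs, and delivers part of the data when it does not. Steinberg~\cite{St} brought this question to the RC, and found the capacity region of a degraded RC with an additional primitive link, the helper, that may fail. In that model the relay's transmission over the main channel is guaranteed. Only an orthogonal link can be lost, so the output without the helper is a degraded version of the output with it.

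The motivation in~\cite{St}, a nearby user who may decline to help, suggests a harder question: what is the capacity region when the coherent signal of the relay may itself be missing? Occasional relays were considered by Katz and Shamai~\cite{KS} and by Braginskiy, Steiner and Shamai~\cite{BSS}, who analyzed achievable throughputs; see also~\cite[Sec.~5.7]{TSS}. Behboodi and Piantanida~\cite{BP} gave inner and outer bounds for a source that faces one of two relay channels. Their Gaussian capacity results rest on degradedness assumptions.

This paper answers the question for the sender frequency-division channel with a single-antenna source and a single-antenna relay (Theorem~\ref{th:main}). In general neither of the two possible outputs is a degraded version of the other. In the optimal code the source spends part of the link capacity on selecting a relay codeword that is correlated with the codeword of the message that must always be decoded. The main task is to prove that this expense cannot be avoided. When coherent transmission is useful but limited by the link, neither half of the solution in~\cite{St} carries over: layered decode-and-forward is strictly suboptimal (Theorem~\ref{th:full}), and the analogous outer bound is not tight (Remark~\ref{rem:loose}). The case where the relay listens in the common band, as in the Gaussian model of~\cite{St}, is not solved here.

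Technically, the closest work is on the multiple access diamond channel, which has one message and two reliable relays. Correlated codebooks of Marton's type~\cite{Ma} were used there in~\cite{TK,KLC,SK}, and our direct part is an application of that idea. Kang, Liu and Chong~\cite{KLC} bounded the cost of correlation by Ozarow's device~\cite{Oz} of adding noise to the output, and we borrow this step; see also~\cite{SK}. The device works only when the correlation is small enough, and those papers determine the capacity only in certain parameter ranges. Helpers fed by finite-rate links are also the subject of the recent preprint~\cite{wired}.

Two further steps give a complete solution in our problem. Lemma~\ref{lem:enh} converts decodability without the relay into a tight bound at Ozarow's output. It combines channel enhancement~\cite{WSS}, Bergmans' use of the entropy power inequality~\cite{Be}, and a linear estimation bound of the kind used for wiretap channels~\cite{KW}. Lemma~\ref{lem:order} shows that the same decodability requirement keeps the correlation within the range where Ozarow's device works.

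\section{Problem Formulation}
Logarithms are to base 2, $C(x)=\half\log(1+x)$, and $\bar\alpha=1-\alpha$. The source has two inputs. The first drives a memoryless link of capacity $C_1$, whose output $Y_1$ is observed by the relay. The second, $X\in\mathbb R$, shares a band with the relay input $X_1\in\mathbb R$. When the relay is present, a destination with $r$ antennas receives
\begin{equation}
Y=\vh_0X+\vh_1X_1+Z,\qquad Z\sim N(0,\mI_r).
\end{equation}
The noise is i.i.d.\ in time and independent of the link. The powers of $X$ and $X_1$ are limited to $P>0$ and $P_1>0$. By absorbing the gains into the powers, and changing the sign of $X_1$ if needed, we may assume that
\[
\|\vh_0\|=\|\vh_1\|=1,\qquad \omega=\vh_0\tr\vh_1\in[0,1].
\]
For one receive antenna, $\omega=1$ and $Y=X+X_1+Z$. When the relay is absent the destination receives $\vh_0X+Z$, which is equivalent to
\begin{equation}
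Y_0=X+Z_0,\qquad Z_0\sim N(0,1).
\end{equation}
The destination knows which case occurs. The source does not.

\begin{definition}
An $(n,2^{nR},2^{nR'},\epsilon)$ code has independent uniform messages $M\in[1:2^{nR}]$ and $M'\in[1:2^{nR'}]$. It consists of an encoder that maps $(M,M')$ to $X^n$ and to $n$ link inputs, relay maps $X_{1,i}=g_i(Y_1^{i-1})$, and decoders $\phi,\phi'$, such that
\begin{gather*}
\EE\|X^n\|^2\le nP,\qquad \EE\|X_1^n\|^2\le nP_1,\\
\Pr\{\phi(Y_0^n)\ne M\}\le\epsilon,\quad
\Pr\{\phi'(Y^n)\ne(M,M')\}\le\epsilon .
\end{gather*}
\end{definition}
The pair $(R,R')$ is achievable if such codes exist for every $\epsilon>0$ and all large $n$. The closure of the set of these pairs is the capacity region $\mathcal C$.

\begin{remark}
\label{rem:transfer}
As in~\cite{St}, bits of $M$ can be reassigned to $M'$. Thus $(R,R')\in\mathcal C$ implies $(R-t,R'+t)\in\mathcal C$ for $0\le t\le R$.
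\end{remark}

For Gaussian inputs with correlation coefficient $\rho$, the two cuts of the channel have the values
\begin{align*}
F(\rho)&=C\bigl(P+P_1+2\omega\rho\sqrt{PP_1}\\
&\qquad\qquad+(1-\omega^2)(1-\rho^2)PP_1\bigr),\\
G(\rho)&=C_1+C\bigl((1-\rho^2)P\bigr).
\end{align*}
The capacity with a reliable relay is~\cite{EGZ}
\[
C^*=\max_{0\le\rho\le1}\min\{F(\rho),G(\rho)\}.
\]
Let $\rmax\in[0,1]$ be the maximizer of $F$ on $[-1,1]$. Then $F$ is strictly increasing on $[-1,\rmax]$. If $\omega=1$ then $\rmax=1$, and if $\omega=0$ then $\rmax=0$.

\section{Main Result}
Let $\mathcal R$ be the set of nonnegative pairs $(R,R')$ such that
\begin{subequations}
\label{eq:region}
\begin{align}
R&\le A_\alpha:=C\left(\frac{\bar\alpha P}{\alpha P+1}\right),\label{eq:r1}\\
R+R'&\le F\Bigl(\sqrt{\alpha\beta}+\sqrt{\bar\alpha\bar\beta}\Bigr),\label{eq:r2}\\
R+R'&\le A_\alpha+C\bigl(\alpha P+\beta P_1+2\omega\sqrt{\alpha\beta PP_1}\bigr),\label{eq:r3}\\
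R+R'&\le A_\alpha+C_1+\half\log\beta,\label{eq:r4}
\end{align}
\end{subequations}
for some $\alpha\in[0,1]$ and $\beta\in[2^{-2C_1},1]$.

\begin{theorem}
\label{th:main}
For all $P,P_1>0$, $C_1\ge0$ and $\omega\in[0,1]$, the capacity region of the channel of Section~II is $\mathcal C=\mathcal R$.
\end{theorem}

The proof is in Section~\ref{sec:proof1}. To interpret the bounds, let $U,V$ be independent $N(0,1)$ variables and put
\begin{equation}
\label{eq:gauss}
\begin{aligned}
X&=\sqrt{\bar\alpha P}\,U+\sqrt{\alpha P}\,V,\\
X_1&=\sqrt{\bar\beta P_1}\,U+\sqrt{\beta P_1}\,V.
\end{aligned}
\end{equation}
The right-hand sides of~\eqref{eq:region} are then, in order,
\begin{gather*}
I(U;Y_0),\quad I(X,X_1;Y),\quad I(U;Y_0)+I(X_1;Y|U),\\
I(U;Y_0)+C_1-I(U;X_1).
\end{gather*}

\noindent{\bf Discussion}: Several special cases are instructive.
\begin{enumerate}
\item If $\omega=0$, or if $G(0)\le F(0)$, the choice $\alpha=0$, $\beta=1$ gives $R=C(P)$ and $R+R'=C^*$ together. Coherent transmission is of no use, and robustness is free.
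\item At $R=C(P)$ we must take $\alpha=0$, so $X^n$ is an ordinary codeword for the direct channel. The largest additional rate is
\[
\max_\beta\min\Bigl\{F\bigl(\bar\beta^{1/2}\bigr)-C(P),\,C(\beta P_1),\,C_1+\half\log\beta\Bigr\}.
\]
\item As $C_1\to\infty$, \eqref{eq:r4} disappears. What remains is a two-antenna broadcast channel with degraded message sets, a case covered by~\cite{WSS2}.
\end{enumerate}

\begin{remark}
\label{rem:power}
Suppose that the link is Gaussian with power gain $\gamma$ and unit noise, and shares the source power $P$, as in~\cite{EGZ}. The capacity region is then the union of the regions $\mathcal R$ with parameters $(P',P_1,C(\gamma(P-P')))$, $0\le P'\le P$. Indeed, Proposition~\ref{prop} below applies to each code with its own power split.
\end{remark}

\begin{remark}
Nested messages entail no loss. Suppose that of three independent messages, $(W_0,W_a)$ is decoded without the relay and $(W_0,W_p)$ with it, at total rates $R_a\le R_p$. Proposition~\ref{prop} with $M=(W_0,W_a)$ and $M'=W_p$ gives $(R_a,R_p-R_a)\in\mathcal R$. Total rates $R_p<R_a$ are dominated by direct transmission. Hence, if the relay is present with probability $p$, the largest expected decoded rate is $\max_{\mathcal R}(R+pR')$.
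\end{remark}

\section{The Full-Rate Case}
Suppose that no rate may be sacrificed when the relay is present, so that $R+R'=C^*$. How large can $R$ be? We consider the regime where coherent transmission is useful but limited by the link:
\begin{equation}
\label{eq:regime}
F(\rho^*)=G(\rho^*)\quad\text{for some }\rho^*\in(0,\rmax).
\end{equation}
Then $\omega>0$ and $C^*=F(\rho^*)$. For one receive antenna, \eqref{eq:regime} reads
\[
C\Bigl(\frac{P_1}{1+P}\Bigr)<C_1<C\bigl((\sqrt P+\sqrt{P_1})^2\bigr).
\]

\begin{definition}
In a \emph{splitting code}, the link delivers without error a pair $(J,J')$ taking at most $2^{nC_1}$ values, where $J$ is a function of $M$ and $J'$ is a function of $M'$. The word $X_1^n$ is any function of $(J,J')$, and $X^n$ is any function of $(M,M')$.
\end{definition}

This covers layered partial decode-and-forward, in which the relay learns a part or a bin index of each message. The codebooks are arbitrary, and the source may use dirty paper coding.

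\begin{theorem}
\label{th:full}
Assume~\eqref{eq:regime}, and let $E=(1-\rho^{*2})P$ and $0\le R\le C^*$.
\begin{enumerate}
\item[(a)] The pair $(R,C^*-R)$ is in $\mathcal C$ if and only if
\[
R\le C\Bigl(E\,\frac{1+P}{1+E}\Bigr).
\]
\item[(b)] It is in the closure of the set of pairs achievable by splitting codes if and only if $R\le C(E)$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof2}. Since $0<E<P$, the threshold in~(a) lies strictly between $C(E)$ and $C(P)$. For $\omega=1$, every $\rho^*\in(0,1)$ arises from some $C_1$. Letting $P\to\infty$ with $E$ fixed therefore makes the difference between the two thresholds unbounded.

For example, let $\omega=1$, $P=P_1=10$ and $\rho^*=0.9$, so that $C_1\approx1.87$ and $C^*\approx2.64$ bits. The direct channel has capacity $1.73$. If the relay is lost, a full-rate code can retain $1.52$ bits, whereas a full-rate splitting code retains at most $0.77$.

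\section{Proof of Theorem~\ref{th:main}}
\label{sec:proof1}
\subsection{Converse part of Theorem~\ref{th:main}}
Write $T=Y_1^n$ and $\vX_i=(X_i,X_{1,i})\tr$. We use only the following properties of a code: the power constraints hold, $X^n$ is a function of $(M,M')$, $X_1^n$ is a function of $T$, the destination noises are independent of $(M,M',T)$, and
\begin{equation}
\label{eq:link}
I(M,M';T)\le nC_1.
\end{equation}
Since $\mathcal R$ is closed, Fano's inequality reduces the converse to the following statement.

\begin{proposition}
\label{prop}
If $R,R'\ge0$ and a code of some length $n$ satisfies
\begin{gather*}
I(M;Y_0^n)\ge nR,\qquad I(M';Y^n|M)\ge nR',\\
I(M,M';Y^n)\ge n(R+R'),
\end{gather*}
then $(R,R')\in\mathcal R$.
\end{proposition}

\subsubsection{Preliminaries}
We need the conditional entropy power inequality (EPI)~\cite[Sec.~2.2]{EGK}. If $S\in\mathbb R^k$ has a conditional density given $J$, and $N$ is a Gaussian vector independent of $(S,J)$, then
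\[
2^{2h(S+N|J)/k}\ge2^{2h(S|J)/k}+2^{2h(N)/k}.
\]

Vectors in $\mathbb R^2$ and $2\times2$ matrices are indexed by $\{0,1\}$. For $\Gamma\succeq0$, a \emph{$\Gamma$-output} is the output of a memoryless channel $W=B\vX+N$, with independent noise $N\sim N(0,\Sigma_N)$ and $B\tr\Sigma_N^{-1}B=\Gamma$. The sufficient statistic $B\tr\Sigma_N^{-1}W$ shows that any two $\Gamma$-outputs are equivalent. When outputs with independent noises are combined, their matrices add. Hence, if $\Gamma\preceq\tilde\Gamma$, a $\Gamma$-output is a stochastically degraded version of a $\tilde\Gamma$-output. With $\mH=[\vh_0\ \vh_1]$ and $\ve=(1,0)\tr$, the matrices of $Y$ and $Y_0$ are
\[
\Gamma^Y=\mH\tr\mH=\begin{pmatrix}1&\omega\\ \omega&1\end{pmatrix},\qquad \Gamma^0=\ve\ve\tr .
\]

Let $Q(\rho)$ be the covariance matrix with variances $P,P_1$ and correlation coefficient $\rho$, and define
\[
\rho_n=\frac1{n\sqrt{PP_1}}\sum_{i=1}^n\EE[X_iX_{1,i}]\in[-1,1].
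\]
Then $\frac1n\sum_i\EE[\vX_i\vX_i\tr]\preceq Q(\rho_n)$. By the maximum entropy property of the Gaussian law,
\begin{equation}
\label{eq:mac}
I(M,M';Y^n)\le I(\vX^n;Y^n)\le nF(\rho_n).
\end{equation}
Moreover, if $0\le\rho\le\rho_n$ and $z_0z_1\le0$, then
\begin{equation}
\label{eq:power}
\frac1n\sum_{i=1}^n\EE(\vz\tr\vX_i)^2\le\vz\tr Q(\rho)\vz .
\end{equation}
Take $\vz=(1,-\rho\sqrt{P/P_1})\tr$, for which the right side is $(1-\rho^2)P$. Given $T$, a $\Gamma$-output $W^n$ is equivalent to the output of a scalar Gaussian channel with inputs $\vz\tr\vX_i$, power gain $\Gamma_{00}$ and unit noise. Therefore
\begin{equation}
\label{eq:givenT}
I(X^n;W^n|T)\le nC\bigl(\Gamma_{00}(1-\rho^2)P\bigr).
\end{equation}
Together with~\eqref{eq:link}, this gives
\begin{equation}
\label{eq:cut}
I(M,M';Y^n)\le nG(\rho).
\end{equation}
For $\rho=0$, \eqref{eq:givenT} and~\eqref{eq:cut} hold whatever the sign of $\rho_n$.

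\subsubsection{A Gaussian reference}
Fix $\rho\in(0,\rmax)$ and write $\rho=\cos\xi$ with $0<\xi<\pi/2$. Define $\theta_\rho\in(0,\pi/2-\xi)$ by
\[
\tan\theta_\rho=\frac{\cot\xi}{1+P}.
\]
For $0<\theta\le\theta_\rho$, consider~\eqref{eq:gauss} with $\alpha=\sin^2\theta$ and $\beta=\sin^2(\theta+\xi)$. That is, $\vX=\va U+\vb V$, where
\[
\va=\begin{pmatrix}\sqrt P\cos\theta\\ \sqrt{P_1}\cos(\theta+\xi)\end{pmatrix},\quad
\vb=\begin{pmatrix}\sqrt P\sin\theta\\ \sqrt{P_1}\sin(\theta+\xi)\end{pmatrix}.
\]
All four entries are positive, $a_0b_1>a_1b_0$, and $\va\va\tr+\vb\vb\tr=Q(\rho)$. Channel variables with no time index or superscript $n$ refer to this law. In particular $I(\vX;Y)=F(\rho)$.

For a $\Gamma$-output $W$ define
\begin{align*}
q_\Gamma(x)&=x^2+(\va-x\vb)\tr\Gamma(\va-x\vb),\\
\lambda(\Gamma)&=\arg\min_xq_\Gamma(x)=\frac{\va\tr\Gamma\vb}{1+\vb\tr\Gamma\vb}.
\end{align*}
The inverse covariance matrix of $(U,V)$ given $W$ is $\mI+[\va\ \vb]\tr\Gamma[\va\ \vb]$. From it we read
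\begin{gather}
I(U;W)=C(\min q_\Gamma),\quad I(X_1;W|U)=C(\vb\tr\Gamma\vb),\label{eq:info}\\
I(U;X_1|W)=0\iff\lambda(\Gamma)=\lambda_1:=a_1/b_1.\label{eq:markov}
\end{gather}
Write $q_Y,\lambda_Y$ and $q_0,\lambda_0$ for these quantities at $\Gamma^Y$ and $\Gamma^0$. Thus $\lambda_0=a_0b_0/(1+b_0^2)$. Clearing denominators shows that $\lambda_1-\lambda_0$ has the sign of
\[
\cos\xi\cos\theta-(1+P)\sin\xi\sin\theta .
\]
Hence
\begin{equation}
\label{eq:l0l1}
0<\lambda_0\le\lambda_1<a_0/b_0,
\end{equation}
with $\lambda_0=\lambda_1$ exactly when $\theta=\theta_\rho$.

At $\theta=\theta_\rho$ we have $I(U;X_1|Y_0)=0$, and $U$ is Costa's auxiliary variable~\cite{Co}. Three facts follow at this point:
\begin{subequations}
\label{eq:costa}
\begin{align}
I(U;Y)&\le I(U;Y_0,X_1)=I(U;Y_0),\label{eq:costa1}\\
I(U;Y_0)-I(U;X_1)&=I(U;Y_0|X_1)\notag\\
&=C\bigl((1-\rho^2)P\bigr),\label{eq:costa2}\\
I(U;Y_0)&=C\Bigl(\frac{(1-\rho^2)P(1+P)}{1+(1-\rho^2)P}\Bigr).\label{eq:costa3}
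\end{align}
\end{subequations}
The first uses that $Y$ and $Y_0$ are equivalent given $X_1$. The last is obtained by substituting $\sin^2\theta_\rho=\rho^2/(\rho^2+(1+P)^2(1-\rho^2))$ in $A_\alpha$. Denote the value~\eqref{eq:costa3} by $D(\rho)$.

\begin{lemma}
\label{lem:order}
For $0<\theta\le\theta_\rho$:
\begin{enumerate}
\item[(a)] $\lambda_Y\ge\lambda_0$, and the inequality is strict if $\omega>0$;
\item[(b)] if $I(U;Y)\le I(U;Y_0)$, then $\lambda_Y\ge\lambda_1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Differentiation gives
\[
\frac{q_0'(x)-q_Y'(x)}2=\omega b_1(a_0-xb_0)+(\omega b_0+b_1)(a_1-xb_1).
\]
By~\eqref{eq:l0l1}, this is nonnegative for $x\le\lambda_1$, and positive there if $\omega>0$. Taking $x=\lambda_0$, where $q_0'$ vanishes, proves~(a).

For~(b), suppose that $\lambda_Y<\lambda_1$. Then $0<q_Y'(\lambda_1)\le q_0'(\lambda_1)$. Also $q_Y(\lambda_1)=q_0(\lambda_1)$, because $\va-\lambda_1\vb$ is a multiple of $\ve$, and $q_Y''>q_0''$. The minimum of a convex quadratic $q$ equals $q(\lambda_1)-q'(\lambda_1)^2/(2q'')$. Thus $\min q_Y>\min q_0$, which by~\eqref{eq:info} contradicts the hypothesis.
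\end{IEEEproof}

\subsubsection{Two bounds on the code}
In the next two lemmas, $\rho\in(0,\rmax)$, $0<\theta\le\theta_\rho$, and the code satisfies
\begin{equation}
\label{eq:standing}
I(M,M';Y^n)\ge nF(\rho).
\end{equation}
By~\eqref{eq:mac}, $\rho_n\ge\rho$, so \eqref{eq:power}--\eqref{eq:cut} apply. Put
\[
\Delta=\frac1nI(X^n;Y_0^n|M)-C(b_0^2).
\]
Since $I(X^n;Y_0^n)\le nC(P)$ and $C(P)-C(b_0^2)=I(U;Y_0)$,
\begin{equation}
\label{eq:Delta}
\Delta\le I(U;Y_0)-\frac1nI(M;Y_0^n).
\end{equation}

\begin{lemma}
\label{lem:enh}
Let $\Gamma\succeq0$ satisfy $\Gamma_{00}\le1$, $\Gamma_{01}\ge0$, $\Gamma_{11}>0$ and $\lambda(\Gamma)\ge\lambda_0$. Assume that $\Delta\le0$ or that $\lambda(\Gamma)=\lambda_0$. Then there is a $\tilde\Gamma$-output $\tilde W$, with $\tilde\Gamma\succeq\Gamma$ and $\tilde\Gamma\succeq\Gamma^0$, such that
\[
I(\vX^n;\tilde W^n|M)\le n\bigl[C(\vb\tr\Gamma\vb)+\Delta^+\bigr],
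\]
where $\Delta^+=\max\{\Delta,0\}$.
\end{lemma}
\begin{IEEEproof}
Let $\lambda=\lambda(\Gamma)$ and $\vd=\va-\lambda\vb$, so that $\vd\tr\Gamma\vb=\lambda$. Entrywise, $\va\le(a_0/b_0)\vb$ and $\Gamma\vb\ge0$. Hence $\lambda<a_0/b_0$, that is, $d_0>0$. Define
\[
s=\frac{b_0d_0}\lambda,\qquad\text{equivalently}\qquad\lambda=\frac{a_0b_0}{s+b_0^2}.
\]
Then $0<s\le1$, with $s=1$ if $\lambda=\lambda_0$. Next, put
\[
\vc=\Gamma\vb-\frac{b_0}s\,\ve,\qquad\kappa=\vb\tr\vc=\vb\tr\Gamma\vb-\frac{b_0^2}s .
\]
We have $\vd\tr\vc=0$ and $c_1>0$. Consequently $\va\tr\vc=\lambda\kappa$ and
\[
\kappa=c_1(a_0b_1-a_1b_0)/d_0>0 .
\]
With independent $N(0,1)$ noises $N_1,N_2$, let $\tilde W=(W_1,W_2)$, where
\[
W_1=X+\sqrt s\,N_1,\qquad W_2=\kappa^{-1/2}\vc\tr\vX+N_2 .
\]
Its matrix is $\tilde\Gamma=\ve\ve\tr/s+\vc\vc\tr/\kappa\succeq\Gamma^0$. Since $\tilde\Gamma\vb=\Gamma\vb$, the symmetric matrix $\tilde\Gamma-\Gamma$ is a multiple of $(b_1,-b_0)\tr(b_1,-b_0)$. Its $(0,0)$ entry is at least $1/s-1\ge0$. Hence $\tilde\Gamma\succeq\Gamma$.

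We bound the two terms of the chain rule. The output $Y_0$ can be obtained from $W_1$ by adding noise of variance $1-s$. If $\Delta\le0$, the EPI gives
\begin{align*}
2^{2h(W_1^n|M)/n}&\le2^{2h(Y_0^n|M)/n}-2\pi e(1-s)\\
&\le2\pi e(b_0^2+s).
\end{align*}
If instead $\lambda=\lambda_0$, then $W_1$ is equivalent to $Y_0$. In both cases
\begin{equation}
\label{eq:first}
I(\vX^n;W_1^n|M)\le n\bigl[C(b_0^2/s)+\Delta^+\bigr].
\end{equation}
For the second term, let $\eta=\sqrt\kappa\,b_0/(s+b_0^2)$ and $\vz=\kappa^{-1/2}\vc-\eta\ve$. Then
\[
\vz\tr\va=0,\qquad\vz\tr\vb=\frac{\sqrt\kappa\,s}{s+b_0^2}.
\]
The first equality implies $z_0z_1\le0$. By~\eqref{eq:power}, the average power of $W_2^n-\eta W_1^n$ is at most
\[
(\vz\tr\vb)^2+\eta^2s+1=1+\frac{\kappa s}{s+b_0^2}.
\]
Therefore
\begin{align}
I(\vX^n;W_2^n|W_1^n,M)&\le h(W_2^n-\eta W_1^n)-h(N_2^n)\notag\\
&\le nC\Bigl(\frac{\kappa s}{s+b_0^2}\Bigr).\label{eq:second}
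\end{align}
The two capacity terms in~\eqref{eq:first} and~\eqref{eq:second} add up to $C(b_0^2/s+\kappa)=C(\vb\tr\Gamma\vb)$.
\end{IEEEproof}

We now add noise to $Y$, as in~\cite{Oz,KLC}. Let $\Sigma=\mI+\mH Q(\rho)\mH\tr$ be the covariance of the reference output $Y$. For $\tau\ge0$ define the memoryless output
\[
K=Y+\sqrt\tau\,\hat Z,\qquad\hat Z\sim N(0,\Sigma),
\]
with $\hat Z$ independent of everything else, and let $\Gamma(\tau)$ be its matrix.

\begin{lemma}
\label{lem:oz}
Assume that $\lambda_Y\ge\lambda_1$, and that $\Delta\le0$ or $\theta=\theta_\rho$. Then $\lambda(\Gamma(\tau))=\lambda_1$ for some $\tau\ge0$, and for this $\tau$
\begin{multline*}
I(M';Y^n|M)+I(M;T|K^n)\\
\le n\bigl[C_1-I(U;X_1)+\Delta^+\bigr].
\end{multline*}
\end{lemma}
\begin{IEEEproof}
Write $Q=Q(\rho)$. By the push-through identity and the formula for a $2\times2$ inverse,
\begin{align*}
\Gamma(\tau)&=\mH\tr(\mI+\tau\Sigma)^{-1}\mH
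=\bigl((1+\tau)\mI+\tau\Gamma^YQ\bigr)^{-1}\Gamma^Y\\
&=\frac{(1+\tau)\Gamma^Y+\tau(1-\omega^2)\operatorname{adj}Q}{\det\bigl((1+\tau)\mI+\tau\Gamma^YQ\bigr)} .
\end{align*}
The denominator is positive. The off-diagonal entry of the numerator is $\omega+\tau[\omega-(1-\omega^2)\rho\sqrt{PP_1}]$. The bracket has the sign of $F'(\rho)$, which is positive. Thus $\Gamma(\tau)_{01}\ge0$ and $\Gamma(\tau)_{11}>0$, while $\Gamma(\tau)\preceq\Gamma^Y$ gives $\Gamma(\tau)_{00}\le1$.

The continuous function $\lambda(\Gamma(\tau))$ starts at $\lambda_Y\ge\lambda_1$ and tends to $0$, so it takes the value $\lambda_1$. Fix such a $\tau$. By~\eqref{eq:l0l1}, Lemma~\ref{lem:enh} applies to $\Gamma(\tau)$. The resulting $\tilde W$ dominates both $K$ and $Y_0$. Hence, using~\eqref{eq:info},
\begin{align}
&I(T;K^n|M)+I(X^n;Y_0^n|M,T)\notag\\
&\quad\le I(T,X^n;\tilde W^n|M)=I(\vX^n;\tilde W^n|M)\notag\\
&\quad\le n\bigl[I(X_1;K|U)+\Delta^+\bigr].\label{eq:upper}
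\end{align}

By~\eqref{eq:mac} and~\eqref{eq:standing}, $h(Y^n)\ge nh(Y)$. The EPI in dimension $nr$ gives
\[
2^{2h(K^n)/nr}\ge(1+\tau)2^{2h(Y)/r}=2^{2h(K)/r}.
\]
Thus $I(\vX^n;K^n)\ge nI(\vX;K)$. By~\eqref{eq:givenT}, $I(X^n;K^n|T)\le nI(X;K|X_1)$. Subtracting,
\begin{align}
I(T;K^n)&\ge nI(X_1;K)\notag\\
&=n\bigl[I(U;X_1)+I(X_1;K|U)\bigr],\label{eq:lower}
\end{align}
where the equality uses $I(U;X_1|K)=0$, from~\eqref{eq:markov}.

Finally, by~\eqref{eq:link} and because $T$ determines $X_1^n$,
\begin{align*}
I(M';Y^n|M)&\le I(M';T|M)+I(M';Y^n|M,T)\\
&\le nC_1-I(M;T)+I(X^n;Y_0^n|M,T).
\end{align*}
Substitute the identity
\[
I(M;T)=I(T;K^n)-I(T;K^n|M)+I(M;T|K^n),
\]
and apply~\eqref{eq:upper} and~\eqref{eq:lower}.
\end{IEEEproof}

\subsubsection{Proof of Proposition~\ref{prop}}
The hypotheses imply $R\le C(P)$ and $R+R'\le F(\rmax)$. Since $\mathcal R$ is closed, we may scale $(R,R')$ down slightly and assume that both inequalities are strict.

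If $R+R'\le F(0)$, take $\alpha=0$ and $\beta=1$. Then \eqref{eq:r1} and~\eqref{eq:r2} are immediate, \eqref{eq:r3} follows from $F(0)\le C(P)+C(P_1)$, and~\eqref{eq:r4} follows from~\eqref{eq:cut} with $\rho=0$.

Otherwise choose $\rho\in(0,\rmax)$ with $F(\rho)=R+R'$. Then~\eqref{eq:standing} holds, and~\eqref{eq:r2} holds with equality for every $\theta$. Since $R+R'>C(P)\ge A_\alpha$, the requirement $\beta\ge2^{-2C_1}$ will follow from~\eqref{eq:r4}. There are two cases.

\emph{Case 1: $R\le D(\rho)$.} Take $\theta=\theta_\rho$, so that~\eqref{eq:r1} holds. Since $R+R'=I(U;Y)+I(X_1;Y|U)$, \eqref{eq:costa1} gives~\eqref{eq:r3}. By~\eqref{eq:costa2}, the right side of~\eqref{eq:r4} equals $G(\rho)$, so~\eqref{eq:r4} follows from~\eqref{eq:cut}.

\emph{Case 2: $D(\rho)<R<C(P)$.} By continuity, some $\theta\in(0,\theta_\rho)$ has $I(U;Y_0)=R$. Then~\eqref{eq:r1} holds, and $\Delta\le0$ by~\eqref{eq:Delta}. By Lemma~\ref{lem:order}(a), Lemma~\ref{lem:enh} applies to $\Gamma^Y$, and it yields
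\[
R'\le\frac1nI(\vX^n;Y^n|M)\le I(X_1;Y|U).
\]
This is~\eqref{eq:r3}. It also shows that
\[
I(U;Y)=R+R'-I(X_1;Y|U)\le I(U;Y_0).
\]
Hence $\lambda_Y\ge\lambda_1$ by Lemma~\ref{lem:order}(b). Lemma~\ref{lem:oz} now gives $R'\le C_1-I(U;X_1)$, which is~\eqref{eq:r4}.\hfill$\square$

\subsection{Direct part of Theorem~\ref{th:main}}
If $\beta=2^{-2C_1}$, then \eqref{eq:r4} gives $R+R'\le C(P)$ and the relay is not needed. So let $\beta>2^{-2C_1}$. By continuity we may assume that $\alpha<1$, and use~\eqref{eq:gauss} with powers slightly below $P$ and $P_1$. By Remark~\ref{rem:transfer}, it suffices to achieve the pairs with
\begin{equation}
\label{eq:ach}
\begin{gathered}
R<I(U;Y_0),\qquad R+R'<I(U,X_1;Y),\\
R'<\min\{I(X_1;Y|U),\,C_1-I(U;X_1)\}.
\end{gathered}
\end{equation}
As $\beta>0$, $X$ is a linear function $x(U,X_1)$. Below, $\imath(\cdot\,;\cdot)$ denotes the $n$-letter information density of the Gaussian law, $\delta>0$ is small, and $L=I(U;X_1)+2\delta$.

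\subsubsection{Code construction}
Independently draw words $u^n(m)$, $m\in[1:2^{nR}]$, i.i.d.\ from $P_U$, and words $x_1^n(m',l)$, $m'\in[1:2^{nR'}]$, $l\in[1:2^{nL}]$, i.i.d.\ from $P_{X_1}$.

\subsubsection{Coding}
Given $(m,m')$, the source selects $l$ with probability proportional to
\[
w_l=2^{\imath(u^n(m);x_1^n(m',l))}.
\]
This is the likelihood encoder of~\cite{SCP}. One block in advance, it sends $(m',l)$ over the link, which is reliable because $R'+L<C_1$. The relay then transmits $x_1^n(m',l)$, and the source transmits the symbols $x(u_i(m),x_{1,i}(m',l))$. A word that violates its power constraint is replaced by zero. Over many blocks, the rate lost to the initial block is negligible.

Fix $(m,m')$. Consider the idealized law in which $l$ is uniform and $u^n(m)$ is generated from $x_1^n(m',l)$ through $P_{U|X_1}$. Its total variation distance from the true law of the codebooks and $l$ is
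\[
\half\,\EE\Bigl|2^{-nL}\sum_lw_l-1\Bigr| .
\]
Given $u^n(m)$, the $w_l$ are i.i.d.\ with mean one. The terms with $w_l\le2^{n(L-\delta)}$ contribute conditional variance at most $2^{-n\delta}$ to the average. The remaining terms have total mean $\Pr\{\imath(U^n;X_1^n)>n(L-\delta)\}$, computed under $P_{UX_1}^n$, which tends to zero. So the distance vanishes, and we may use the idealized law.

Under that law, before any replacement by zero, the selected words and the outputs are i.i.d.\ Gaussian, and all other words are independent of them. In particular, a replacement has vanishing probability.

\subsubsection{Decoding at the destination}
{\bf Relay absent}: The decoder looks for the unique $m$ with $\imath(u^n(m);y_0^n)>n(I(U;Y_0)-\delta)$. This succeeds with high probability if $R<I(U;Y_0)-\delta$.

{\bf Relay present}: The decoder looks for the unique $(m,m',l)$ for which each of
\[
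\imath(u^n;x_1^n,y^n),\ \ \imath(x_1^n;u^n,y^n),\ \ \imath(u^n;x_1^n)+\imath(u^n,x_1^n;y^n)
\]
exceeds its mean under the joint law minus $n\delta$. The true triple passes with high probability. The three tests handle, respectively, a wrong $u^n$, a wrong $x_1^n$, and two wrong words. By Markov's inequality and the union bound, all wrong triples fail with high probability if
\begin{align*}
R&<I(U;X_1,Y)-\delta,\\
R'+L&<I(U;X_1)+I(X_1;Y|U)-\delta,\\
R+R'+L&<I(U;X_1)+I(U,X_1;Y)-\delta .
\end{align*}
Since $I(U;X_1,Y)=I(U;X_1,Y_0)\ge I(U;Y_0)$, these follow from~\eqref{eq:ach} for small $\delta$. Some realization of the codebooks and of the selections $l$ therefore makes the sum of the two error probabilities small.\hfill$\square$

\section{Proof of Theorem~\ref{th:full}}
\label{sec:proof2}
\subsection{Direct Part}
For~(a), take $\rho=\rho^*$ and $\theta=\theta_{\rho^*}$. By~\eqref{eq:costa}, all three sum-rate bounds in~\eqref{eq:region} are at least $C^*$, and $A_\alpha=D(\rho^*)$ is the stated threshold. As $C^*>A_\alpha$, we also have $\beta\ge2^{-2C_1}$.

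For~(b), give the relay all of $M'$, with $R'<C_1$, and let it send a Gaussian codeword $X_1^n$. The source sends $\rho^*\sqrt{P/P_1}\,X_1^n$ plus a dirty paper signal of power $E$, coded against the first term. By~\cite{Co}, this conveys $M$ to $Y_0$ at any rate below $C(E)$. When the relay is present, the destination first decodes $X_1^n$, which is possible since $I(X_1;Y)=F(\rho^*)-C(E)=C_1$. It subtracts $\vh_1X_1^n$ and then decodes $M$ as before. The reassignment in Remark~\ref{rem:transfer} keeps this a splitting code, and gives the smaller values of $R$.

\subsection{Converse Part}
(a) Let $(R,C^*-R)$ satisfy~\eqref{eq:region} for some $\alpha,\beta$, and let $\rho$ be the correlation coefficient in~\eqref{eq:gauss}. By~\eqref{eq:r2}, $\rho\ge\rho^*$. The right side of~\eqref{eq:r4} equals
\[
C_1+I(U;Y_0|X_1)-I(U;X_1|Y_0)=G(\rho)-I(U;X_1|Y_0).
\]
As $G$ is strictly decreasing on $[0,1]$, we get $\rho=\rho^*$ and $I(U;X_1|Y_0)=0$. The latter means that
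\[
\sqrt{\bar\beta/\beta}=\frac{P\sqrt{\alpha\bar\alpha}}{1+\alpha P},
\]
which forces $\beta\ge\alpha$. Thus $\alpha=\sin^2\theta$ and $\beta=\sin^2(\theta+\xi)$ with $\cos\xi=\rho^*$, and the displayed equation is $\lambda_1=\lambda_0$. Hence $\theta=\theta_{\rho^*}$, and~\eqref{eq:r1} gives $R\le D(\rho^*)$.

(b) Splitting codes, with $T=(J,J')$, have all the properties used in Section~\ref{sec:proof1}. Suppose that $(R,C^*-R)$ is a limit of pairs that they achieve. Fix $\rho\in(0,\rho^*)$ and put $\delta=C^*-F(\rho)>0$. By Fano's inequality, some splitting code satisfies~\eqref{eq:standing} and
\begin{align*}
I(M;Y_0^n)&\ge n(R-\delta),\\
I(M';Y^n|M)&\ge n(C^*-R-\delta).
\end{align*}
Let $j=H(J)/n$, and write $o(1)$ for terms that vanish as $\rho\uparrow\rho^*$. We show that $j=o(1)$.

Take $\theta=\theta_\rho$. By Lemma~\ref{lem:order}(a), $\lambda_Y>\lambda_0=\lambda_1$, so Lemma~\ref{lem:oz} applies. By part~(a), whose converse covers splitting codes, $R\le D(\rho^*)$. So~\eqref{eq:Delta} gives $\Delta^+\le I(U;Y_0)-R+o(1)$. Since $J$ is a function of both $M$ and $T$, Lemma~\ref{lem:oz} and~\eqref{eq:costa2} yield
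\begin{align}
\frac1nH(J|K^n)&\le\frac1nI(M;T|K^n)\notag\\
&\le G(\rho)-C^*+o(1)=o(1).\label{eq:JK}
\end{align}
The function $\lambda(\Gamma(\tau))-\lambda_1$ is continuous in $(\rho,\tau)$ and positive at $(\rho^*,0)$. Hence $\tau$ stays bounded away from zero as $\rho\uparrow\rho^*$.

We have $\rho_n\ge\rho$, and~\eqref{eq:cut} applied at $\rho_n$ gives $G(\rho_n)\ge F(\rho)$. Therefore $\rho_n=\rho+o(1)$, and
\[
\mI+\mH Q(\rho_n)\mH\tr\preceq(1+o(1))\Sigma .
\]
By the maximum entropy property,
\[
\frac1nh(K^n)\le h(Y)+\frac r2\log(1+\tau)+o(1).
\]
On the other hand, $h(Y^n|J)\ge n(h(Y)-j)$, so the EPI gives
\[
\frac1nh(K^n|J)\ge h(Y)+\frac r2\log\bigl(2^{-2j/r}+\tau\bigr).
\]
Combining the two bounds,
\begin{align*}
\frac1nH(J|K^n)&=j-\frac1nI(J;K^n)\\
&\ge\frac r2\log\Bigl(1+\frac\tau{1+\tau}\bigl(2^{2j/r}-1\bigr)\Bigr)-o(1).
\end{align*}
With~\eqref{eq:JK}, this proves $j=o(1)$.

Finally, $I(M;T)=H(J)$, because $J'$ is independent of $M$. By~\eqref{eq:givenT},
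\begin{align*}
R-\delta&\le\frac1n\bigl[I(M;T)+I(X^n;Y_0^n|T)\bigr]\\
&\le j+C\bigl((1-\rho^2)P\bigr).
\end{align*}
Letting $\rho\uparrow\rho^*$ gives $R\le C(E)$.\hfill$\square$

\begin{remark}
\label{rem:loose}
The analogue of the outer bound of~\cite{St} keeps \eqref{eq:r1}--\eqref{eq:r3}, in their mutual information form, and replaces~\eqref{eq:r4} by
\begin{align*}
R+R'&\le C_1+I(X;Y|X_1),\\
R+R'&\le I(U;Y_0)+C_1+I(X;Y|U,X_1).
\end{align*}
Under~\eqref{eq:regime} this region is strictly larger than $\mathcal C$. At $\rho=\rho^*$ and $\theta=\theta_{\rho^*}$ we have $\lambda_Y>\lambda_1=\lambda_0$, so $\min q_Y<q_Y(\lambda_1)=\min q_0$. That is, $I(U;Y)<I(U;Y_0)$. All these bounds therefore still allow $R+R'=C^*$ when $\theta$ is decreased slightly. They then allow $R>D(\rho^*)$, which Theorem~\ref{th:full}(a) excludes.
\end{remark}

\end{document}
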